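# Probabilistic Preemption: The Value of Randomization for the Age of Information of Ber/G/1/1 Status Updating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete time bufferless status updating system with Bernoulli($p$) arrivals and i.i.d. service times. A fresh packet preempts a packet of age $m$ with probability $g(m)$. We ask how much the best such rule gains over the best deterministic one, for which every $g(m)$ is 0 or 1. Our main result concerns the probability that the stationary age of information (AoI) exceeds a threshold $d$. For every fixed $0<p<1$, the largest factor by which randomization can lower this probability, over all service time distributions, is $e^{\Theta(\sqrt d)}$. One fair coin at one packet age attains this order, for a three-point service distribution depending on $p$ and $d$. Conversely, every rule is matched within such a factor by one deterministic rule at all thresholds up to $d$. The average AoI behaves differently. For $0<p\le1$ and every service distribution, randomization saves less than 6.2% of it. We identify the sharp constant, which is approached at $p=1$.

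## I. Introduction

The age of information (AoI) is the time since the freshest delivered packet was generated. A transmitter can often lower it by abandoning a slow packet for a new one. Zhang [1] analyzed a slotted model in which this happens with a probability $g(m)$ depending on the age $m$ of the packet in service. That paper derives the stationary AoI distribution and argues that design should take violation probabilities into account.

The function $g$ combines two devices: dependence on the packet age, and randomization. This paper asks what the second is worth once the first is used optimally.

Preemption with a constant probability was analyzed in [2], [3]. For Poisson arrivals, the authors of [4], [5] computed the average AoI for an arbitrary age-dependent probability. They tuned constant-probability and threshold rules numerically, and the threshold rules won every comparison in [4]. Rules that also observe the receiver's AoI were studied in [6]–[8]. For such rules, [8, Theorem 1] shows that a deterministic one minimizes the average AoI. For the average peak AoI with packets generated at will, a fixed threshold is optimal [9].

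The theory of restarts points the same way, since a deterministic restart time minimizes the mean completion time [10], [11]. On the other hand, $g$ sees only part of the state, and memoryless controllers with partial observations can benefit from randomization [12]. To our knowledge, the size of this benefit has not been determined for preemption.

In this paper, we determine it for both criteria. For the average AoI, randomizing at a single age suffices and the saving is small. For the violation probability at threshold $d$ and fixed $0<p<1$, the largest gain over service distributions is $e^{\Theta(\sqrt d)}$. The lower bound comes from a resonance: runs of failed transmissions can fit the window of length $d$ under both of the sensible deterministic rules, while a coin makes them miss it. The upper bound rests on an inequality for renewal sequences, Lemma 3.

The paper is organized as follows. Section II gives the model. Section III treats the average AoI. Sections IV and V prove the lower and upper bounds for the violation probability, and do not depend on Section III. Section VI gives two examples and Section VII concludes. The longer proofs are in the appendices.

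## II. System Model and Problem Formulation

At each integer time a packet arrives independently with probability $p\in(0,1]$. Put $r=1-p$. Service times are i.i.d. copies of a positive integer random variable $B$. At any given time, deliveries precede arrivals.

An idle server admits an arrival. If the server holds a packet of age $m\ge1$, the arrival replaces that packet with probability $g(m)$ and is otherwise discarded. We call $g$ a *rule*. Deterministic rules, with values in $\{0,1\}$, are denoted by $D$.

Let $\Delta$ be the stationary AoI, whose distribution is given by long-run time fractions. Write $\bar\Delta_g=\mathbb E\Delta$ and $V_g(n)=\Pr\{\Delta>n\}$. In particular, $V_g(n)=1$ for $n\le0$.

**Definition 1.** The values of randomization are
$$
\eta_p=\sup_B\Big(1-\frac{\inf_g\bar\Delta_g}{\inf_D\bar\Delta_D}\Big),\qquad
R_p(d)=\sup_B\frac{\inf_DV_D(d)}{\inf_gV_g(d)},
$$
where the suprema are over service time distributions, and $p<1$ in the second.

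**Remark 1.** Here $B$ is the number of slots that a packet needs. The transition probabilities in [1], written with a distribution $(q_m)$, correspond to $\Pr\{B=1\}=q_1$ and $\Pr\{B=m+1\}=(1-q_1)q_m$. Our upper bounds therefore cover that chain. The distribution in Section IV also has this form.

Each admitted packet starts an *attempt*. Let $T$, independent of $B$, be the age at which it would be preempted. Then
$$S(m):=\Pr\{T>m\}=\prod\nolimits_{l=1}^m(1-pg(l)).$$
The attempt succeeds with probability $s=\Pr\{B\le T\}$. Define
$$
U(m)=S(m)\Pr\{B>m\}\quad(m\ge0),
$$
$$
v(m)=S(m-1)\Pr\{B>m\},\quad h(m)=pg(m)v(m),\quad \varphi(m)=(1-g(m))v(m)\quad(m\ge1).
$$
Thus $h(m)$ is the probability of preemption at age $m$.

Let $L$ be the time between successive admissions, and let $\Lambda(x)=\Pr\{L>x\}$. The event $L>x$ requires $L>x-1$ and either no arrival or a rejected arrival at time $x$. Hence
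$$
\Lambda(0)=1,\qquad \Lambda(x)=r\Lambda(x-1)+p\varphi(x).\tag{1}
$$
Solving (1) and summing gives
$$
a:=\mathbb EL=\frac1p+\sum_m\varphi(m),\qquad \sum_xx\Lambda(x)=\frac rp\,a+b,\qquad b:=\sum_m m\varphi(m).\tag{2}
$$
If $a=\infty$ or $s=0$, then $\Delta=\infty$. Finally, let $u(0)=1$ and
$$u(n)=\sum_{k_1+\dots+k_j=n}h(k_1)\cdots h(k_j),$$
summed over all compositions of $n$. This is the probability that a run of failed attempts, started at time 0, has a preemption at time $n$.

The following elementary representation is a convenient form of the known renewal description of the AoI in bufferless queues (compare [4], [13]).

**Theorem 1.** *Let $a<\infty$. Then $\Delta$ is distributed as an independent sum $A+C$, where $\Pr\{A=x\}=\Lambda(x)/a$ for $x\ge0$, and $C$ is the time from an admission to the next delivery. For $n\ge0$,*
$$
V_g(n)=\frac1a\Big[\sum_{x+y+m=n}\Lambda(x)U(y)u(m)+\sum_{x>n}\Lambda(x)\Big],\qquad \bar\Delta_g=\frac ba+\frac as.\tag{3}
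$$

*Proof.* Admissions form a renewal process. In its stationary version, let $A$ be the time from $t-n$ to the first admission at or after $t-n$. It has the stated distribution and is independent of the later attempts. The AoI at time $t$ exceeds $n$ exactly when no packet admitted at or after $t-n$ is delivered by $t$, that is, when $A+C>n$.

Conditioning on the current attempt gives $\Pr\{C>n\}=\sum_{y+m=n}u(m)U(y)$, which proves the first formula. The mean time between deliveries is $a/s$, of which $r/p$ is idle. So $\mathbb EC=a/s-r/p$, and (2) gives the second formula. ∎

Write $g^K$ for the rule that equals $g$ at ages below $K$ and equals 1 from age $K$ on.

**Lemma 1.**

1. *$V_g(n+1)\ge rV_g(n)$ for all $n$.*
2. *$\limsup_{K\to\infty}\bar\Delta_{g^K}\le\bar\Delta_g$. If $K\le d$ and $\Pr\{K<B\le d\}=0$, then $V_{g^K}(n)\le V_g(n)$ for all $n\le d$.*
3. *Let $g=g^K$, and draw the $D(m)\in\{0,1\}$ independently with means $g(m)$. Then $h,U,\Lambda,a,b,s$ are the expectations of the corresponding quantities for $D$.*

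*Proof.* We may assume $a<\infty$. By (1), $\Pr\{A>x+1\}\ge r\Pr\{A>x\}$ for every integer $x$. Conditioning on $C$ gives part 1.

Under $g^K$, the function $\Lambda$ is unchanged below $K$, and afterwards it decays at the fastest rate that (1) allows. So $A$ decreases in likelihood ratio order, and hence stochastically.

Couple the new preemption age $T'$ with $T$ so that $T'\le T$ and $\min(T',K)=\min(T,K)$. Then $\mathbb EC=\mathbb E\min(B,T)/s$ is the limit of its values under $g^K$. Now suppose that $\Pr\{K<B\le d\}=0$ and $C\le d$. The successful attempt has $B\le K$, so it still succeeds. The earlier attempts still fail and are no longer than before. This proves part 2.

Part 3 follows from the product form of $S$ and independence. ∎

## III. Average AoI: The Saving Is Small

We first define the constant. Let $c_1=3/2$, $e_0=1$, and
$$
e_n=\sum_{i=1}^nc_ie_{n-i}\quad(n\ge1),\qquad c_n=\frac{e_{n-2}}{n(n+1)}\quad(n\ge2).
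$$
Put
$$P(\tau)=\sum_{n\ge1}c_n\tau^n=\tfrac32\tau+\tfrac16\tau^2+\tfrac18\tau^3+\tfrac{29}{240}\tau^4+\tfrac2{15}\tau^5+\cdots.$$
Appendix A shows that $P(\alpha)=1$ for a unique $\alpha>0$, and that $0.565<\alpha<0.595$. Hence $0.052<(1-\sqrt\alpha)^2<0.062$.

**Theorem 2.** *For every $0<p\le1$ and every service distribution, $\inf_g\bar\Delta_g$ is unchanged if $g$ may be fractional at only one age. Moreover,*
$$
\eta_p\le\min\Big\{\Big(\frac p{2-p}\Big)^2,\ (1-\sqrt\alpha)^2\Big\},\qquad \eta_1=(1-\sqrt\alpha)^2.
$$

The proof uses the following lemma, also proved in Appendix A. Let $M=\inf_D\bar\Delta_D$, which is positive and finite.

**Lemma 2.** *Every deterministic rule that is eventually 1 satisfies $a/s\ge\alpha M$.*

*Proof of Theorem 2.* By Lemma 1 it suffices to consider rules $g=g^K$ with $s>0$. Put $x=s/a$ and $y=b/a$, so that $\bar\Delta_g=y+1/x$.

*One fractional age.* The vector $(S(1),\dots,S(K-1))$ ranges over the polytope $rS(m-1)\le S(m)\le S(m-1)$, and $a,b,s$ are affine on it. Fixing $x$ cuts the polytope by a hyperplane. On this slice the ratio $y$ is minimized at a vertex, which lies on an edge of the polytope.

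Suppose that $g$ is fractional at an age $m$ with $S(m-1)>0$. Multiplying $S(l)$, for all $l\ge m$, by any factor near 1 then stays in the polytope. Two such ages give two independent directions, which is impossible on an edge. Ages with $S(m-1)=0$ are irrelevant.

*First bound.* Let $p<1$, and round the one fractional value to 0 and to 1. The resulting deterministic rules satisfy $rS_0\le S_1\le S_0$. Both $s$ and $a=\sum_mU(m)+rs/p$ are nonnegative linear functions of $S$, so $r\le x_1/x_0\le1/r$.

The point $(x,y)$ is a convex combination of $(x_0,y_0)$ and $(x_1,y_1)$. The same combination of $1/x_0$ and $1/x_1$ equals
$$\frac{x_0+x_1-x}{x_0x_1}\le\frac{(x_0+x_1)^2}{4x_0x_1}\cdot\frac1x\le\frac{(1+r)^2}{4r}\cdot\frac1x.$$
Thus $\bar\Delta_g\ge 4rM/(1+r)^2$, which is the first bound.

*Second bound.* Every deterministic rule that is eventually 1 satisfies
$$y\ge\alpha M(Mx-1).\tag{4}$$
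This is trivial if $Mx\le1$. Otherwise it follows from $y\ge M-1/x=(Mx-1)/x$ and Lemma 2. Multiplied by $a$, inequality (4) is linear in $(a,b,s)$, so by Lemma 1 it holds for $g$. Therefore
$$\bar\Delta_g\ge\alpha M^2x+1/x-\alpha M\ge(2\sqrt\alpha-\alpha)M.$$
Appendix A constructs distributions that approach equality at $p=1$. ∎

## IV. AoI Violation Probability: The Gain from One Fair Coin

**Theorem 3.** *Fix $0<p<1$. There is $c_p>0$ such that, for every sufficiently large $d$, some three-point service distribution and some rule $g$ satisfy*
$$V_g(d)\le e^{-c_p\sqrt d}\,V_D(d)\quad\text{for every deterministic rule }D.$$
*The rule $g$ equals $1/2$ at one age and is 0 or 1 at all others.*

*Proof.* All implied constants depend only on $p$.

*Choice of scale.* Let $l_0=\sqrt{d/2}$ and
$$f(l)=\frac d{2l}+l=2l_0+\frac{(l-l_0)^2}l.$$
Over the integers in $[l_0,l_0+2\sqrt{l_0}]$, the function $f$ increases by more than 1, in steps of size $O(l_0^{-1/2})$. So for one such $l$, the number $f(l)-1/p$ is within $O(l_0^{-1/2})$ of an integer. Put $k=2l\sim\sqrt{2d}$. Since $d/k=f(l)-l$, there is an integer $j$ with
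$$
n_0:=d-2k=jk+k/p+O(\sqrt k),\qquad j=k/2+O(\sqrt k).\tag{5}
$$

*The system.* Let $z=(1-p/2)/r$, so that $z>1$ and $rz<1$. Let $B$ take the values $k$, $k+1$ and $d+1$, with
$$\Pr\{B>k\}=z^{-k},\qquad \Pr\{B>k+1\}=\tfrac12z^{-k-1}.$$
Let $g_\theta$ equal 0 below age $k$, $\theta$ at age $k$, and 1 above it. For $m\le d$, this rule has $h(m)z^m=\Pr\{X=m\}$, where
$$
\Pr\{X=k\}=\theta p,\qquad \Pr\{X=k+1+i\}=(1-\theta p)\tfrac p2\big(1-\tfrac p2\big)^i\quad(i\ge0).
$$
Let $Z_i$ be the random walk with steps distributed as $X$, and let $\tilde u(n)$ be the probability that it visits $n$. Then $u(n)=z^{-n}\tilde u(n)$ for $n\le d$.

The distribution of $X-k$ has a geometric tail and does not depend on $d$. Since $\mathbb EX=k+2/p-2\theta$, equation (5) gives
$$
\mathbb EZ_j=n_0-\theta k+O(\sqrt k),\qquad \mathbb EZ_{j+1}=n_0+(1-\theta)k+O(\sqrt k).\tag{6}
$$
So the walk typically lands near $n_0$ when $\theta$ is 0 or 1, and jumps over it when $\theta=1/2$.

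*The fair coin.* Let $\theta=1/2$. A visit to $[n_0-k/4,n_0+k/4]$ requires $Z_j\ge n_0-k/4$ or $Z_{j+1}\le n_0+k/4$. By (6) and Chernoff's bound, this has probability $e^{-\Omega(k)}$.

Also $U(x)\le\Lambda(x)\le r^{(x-k)^+}$ and $a\ge1$. With $\zeta=\max(1/z,rz)<1$, formula (3) yields
$$
V_{g_{1/2}}(d)\le(d+1)z^{-n_0}\sum_{n=0}^d\zeta^{|n-n_0|}\tilde u(n)+\frac{r^{n_0}}p\le z^{-n_0}e^{-\Omega(k)}.\tag{7}
$$

*Deterministic rules.* Let $D$ be arbitrary. By Lemma 1 we may assume that $D(m)=1$ for $m>k$. Put $\theta=D(k)\in\{0,1\}$.

If $S(k-1)\le1/(2d)$, each attempt succeeds with probability at most $1/(2d)$. A union bound over the first $d$ attempts gives $V_D(d)\ge\Pr\{C>d\}\ge1/2$.

Otherwise, since $a\le k+1/p$,
$$\Pr\{A\ge k-1\}\ge\frac{S(k-1)}a\ge\frac1{2d(k+1/p)}.$$
Deleting the attempts with $T<k$ leaves i.i.d. attempts distributed as under $g_\theta$. So $C$ is stochastically at least as large under $D$ as under $g_\theta$.

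By (6) and Chebyshev's inequality, some $n=n_0+O(\sqrt k)$ has $\tilde u(n)\ge1/k$ under $g_\theta$. Every service takes at least $k$ slots, so $\Pr\{C>n+k-1\}\ge z^{-n}/k$. Hence
$$V_D(n+2k-2)\ge z^{-n_0}e^{-O(\sqrt k)}.$$
As $n+2k-2=d+O(\sqrt k)$, monotonicity and part 1 of Lemma 1 give $V_D(d)\ge z^{-n_0}e^{-O(\sqrt k)}$. In both cases, comparison with (7) completes the proof. ∎

## V. AoI Violation Probability: Removing the Randomization

In this section $d\ge1$ and $w=\lceil\sqrt d\,\rceil$.

**Theorem 4.** *For every $0<p\le1$, every service distribution, every rule $g$ and every $d$, there is a deterministic rule $D$ such that*
$$V_D(n)\le e^{30w}\,V_g(n-w)\qquad(0\le n\le d).$$

Rounding each $g(m)$ at random preserves $h$ on average. This is not enough, because $u(n)$ contains products of up to $n$ factors of $h$. The next lemma reduces the control of all these products to one linear condition. Let $H=\{k\le d:h(k)>0\}$ and
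$$\bar u(n)=\max\{u(m):m\ge0,\ |m-n|\le w\}.$$

**Lemma 3.** *If $H\ne\emptyset$, there is a positive probability vector $\pi$ on $H$ such that*
$$\prod_{i=1}^j\frac{h(k_i)}{\pi(k_i)}\le e^{17w}\,\bar u(k_1+\dots+k_j)$$
*whenever $k_1,\dots,k_j\in H$ and $k_1+\dots+k_j\le d$.*

The proof is given in Appendix B.

*Proof of Theorem 4.* By Lemma 1 we may assume $g=g^d$. Draw $D$ as in part 3 of that lemma. For $k\le d$, almost surely $h_D(k)=0$ unless $k\in H$.

Put $q(k)=\pi(k)h_D(k)/h(k)$ on $H$. Its total mass has mean 1, so by Markov's inequality
$$\sum\nolimits_{k\in H}q(k)\le1+1/d\tag{8}$$
with probability at least $1/(d+1)$. On this event, $q/(1+1/d)$ has mass at most 1, so its renewal sequence is at most 1. The products $\prod q(k_i)$, summed over all compositions of a given $m\le d$, therefore total at most $(1+1/d)^d\le e$. Writing $h_D=(h/\pi)q$, Lemma 3 gives
$$u_D(m)\le e^{17w+1}\,\bar u(m)\qquad(m\le d).\tag{9}$$
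If $H$ is empty, (9) always holds.

Let $Q=4d(d+1)$. Each of the $2d$ inequalities
$$\Lambda_D(x)\le Q\Lambda(x),\qquad U_D(x)\le QU(x)\qquad(1\le x\le d)$$
fails with probability at most $1/Q$. Since $2d/Q<1/(d+1)$, some $D$ satisfies all of them together with (9).

The bound on $\Lambda_D$ extends to $x>d$, where both sides decay with ratio $r$. By (2), $a\le d-1+1/p$ and $a_D\ge1/p$, so $a/a_D\le d$.

If $x+y+m=n$, then (3) and monotonicity give $\Lambda(x)U(y)\bar u(m)/a\le V_g(n-w)$. Applying (3) to $D$, we obtain
$$V_D(n)\le dQ^2\big[(d+1)^2e^{17w+1}+1\big]V_g(n-w).$$
Since $d+1\le e^w$, the coefficient is at most $e^{30w}$. ∎

**Corollary 1.** *For each fixed $0<p<1$ and all sufficiently large $d$,*
$$c_p\sqrt d\ \le\ \log R_p(d)\ \le\ \Big(30+\log\frac1{1-p}\Big)\lceil\sqrt d\,\rceil.$$
*Equivalently, the largest improvement that randomization can bring to the quality of service exponent $-\frac1d\log\Pr\{\Delta>d\}$ considered in [1] is of order $d^{-1/2}$.*

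*Proof.* Combine Theorems 3 and 4 with $V_g(d-w)\le r^{-w}V_g(d)$, from Lemma 1. ∎

## VI. Numerical Examples

Both effects are visible in small systems. The values below follow from (3) with $p=1$.

First, let $B\in\{1,2\}$ with $\Pr\{B=1\}=2-\sqrt2$. The choices $g(1)=0$ and $g(1)=1$ both give average AoI $1+1/\sqrt2\approx1.707$. The best fractional choice gives $2\sqrt{1+\sqrt2}-\sqrt2\approx1.693$.

Second, let $B$ equal 2, 3 and 9 with probabilities 0.99, 0.009 and 0.001, and let $d=8$. A rule with $g(1)=1$ never delivers, and by Lemma 1 we may take $g(m)=1$ for $m\ge3$. With $g(1)=0$, we obtain:

| $g(2)$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|
| $\Pr\{\Delta>8\}$ | $5.07\times10^{-7}$ | $2.54\times10^{-7}$ | $5.05\times10^{-7}$ |

Here one fair coin nearly halves the best deterministic violation probability.

## VII. Conclusion

For preemption rules that see only the packet age, we determined how much randomization can gain. It saves less than 6.2% of the average AoI. At fixed $0<p<1$, it can divide the violation probability at threshold $d$ by $e^{\Theta(\sqrt d)}$, and by no more.

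These are extremal statements. The distribution in Theorem 3 is tuned to $d$, and its violation probabilities are exponentially small. We have not determined the constant in the exponent. For $p=1$, our upper bound needs the shift of the threshold in Theorem 4, and whether that shift can be removed is left open.

## Appendix A: Proof of Lemma 2 and Sharpness in Theorem 2

### A. The constant

Let $P_N$ be the $N$th partial sum of $P$. The positive roots $\alpha_N$ of $P_N=1$ decrease to a limit $\alpha$. By induction, $e_n\alpha_N^n\le1$ for $n\le N$. Thus $c_n\alpha_N^n\le\alpha_N^2/(n(n+1))$ for $2\le n\le N$. Summing over $n>J$ and letting $N\to\infty$ gives
$$P_J(\alpha)\le1\le P_J(\alpha)+\frac{\alpha^2}{J+1}\qquad(J\ge1).$$
Hence $P(\alpha)=1$. Since $P_5(0.565)+0.565^2/6<0.997$ and $P_5(0.595)>1.002$, the stated enclosure follows.

Put $Y(\tau)=\tau P(\tau)-\tau^2$. This series has nonnegative coefficients, and $Y(0)=Y'(0)=0$. Because $\sum e_n\tau^n=1/(1-P(\tau))$, we have $Y''=1+\tau/(1-P)$ on $[0,\alpha)$. So $G:=1/Y''$ decreases from 1 to 0 on this interval, and
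$$\frac{Y(\tau)}\tau+\frac\tau{1-G(\tau)}=1.\tag{10}$$

### B. Proof of Lemma 2

Fix $D$ with $s>0$, and put $\psi(m)=v(m)/s$. For $k\ge1$, define
$$
t_k=\frac1p+\sum_{m=1}^{k-1}\psi(m),\qquad \beta_k=\sum_{m=1}^{k-1}m\psi(m),\qquad \kappa_k=\sum_{m\ge k}h(m).
$$
Let $a_k,b_k,s_k$ refer to the rule $D^k$. Using $\varphi=v-h/p$ and $\sum h=1-s$, we get
$$a_k=st_k+\kappa_k/p,\qquad b_k\le s\beta_k,\qquad s_k\ge s(1-\psi(k))+\kappa_k.$$
The last expression is the probability of delivery by age $k$. In particular, $t_k$ increases to $a/s$.

Suppose $\psi(k)<1$. Since $a_k/s_k\ge1/p$,
$$st_k+\frac{\kappa_k}p=a_k\ge\frac{a_k}{s_k}\,s(1-\psi(k))+\frac{\kappa_k}p.$$
Therefore
$$M\le\bar\Delta_{D^k}\le\frac{\beta_k}{t_k}+\frac{t_k}{1-\psi(k)}.\tag{11}$$

Assume that $\tau_k=t_k/M$ has a limit $\tau_\infty<\alpha$. We show by induction that
$$k/M\le Y'(\tau_k),\qquad \beta_k/M^2\le Y(\tau_k).$$
Both hold at $k=1$, because $Y'(\tau)\ge\tau$. If they hold at $k$, then (10) and (11) give $\psi(k)\ge G(\tau_k)$, which is also true when $\psi(k)\ge1$. Now $\tau_{k+1}-\tau_k=\psi(k)/M$, and the tangent line bounds for the convex functions $Y'$ and $Y$ give both inequalities at $k+1$.

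Thus $\psi(k)\ge G(\tau_\infty)>0$ for all $k$. This contradicts the convergence of $t_k$. ∎

### C. Sharpness

Let $p=1$. Define a continuous survival function by $\bar F(Y'(\tau))=G(\tau)$ for $0\le\tau<\alpha$, and $\bar F=0$ beyond this range. Substitution gives
$$\int_0^{Y'(\tau)}\bar F(t)\,dt=\tau,\qquad \int_0^{Y'(\tau)}t\bar F(t)\,dt=Y(\tau).$$
Let $\Pr\{B>m\}=\bar F(\varepsilon m)$.

A deterministic rule preempts at a fixed age $K\le\infty$. Put $\tau=\int_0^{\varepsilon K}\bar F$, and set $G(\alpha)=0$. By (10), $\tau/s=1-Y(\tau)/\tau\ge\alpha$. Comparing sums with integrals gives
$$\tau\le\varepsilon a\le\tau+\varepsilon s,\qquad \varepsilon^2(a+b)\ge Y(\tau).$$
Hence $\varepsilon\bar\Delta_D\ge1-\varepsilon-\varepsilon/\alpha$, uniformly in $K$.

Now let $g(1)$ range over $[0,1]$, with $g(m)=0$ for $m\ge2$. The point $(x,y)=(s/(\varepsilon a),\varepsilon b/a)$ traces a segment, and $\varepsilon\bar\Delta_g=y+1/x$. As $\varepsilon\to0$, the endpoints tend to $(1,0)$ and $(1/\alpha,1-\alpha)$. The limiting segment has $y=\alpha(x-1)$, and at $x=\alpha^{-1/2}$ it gives $y+1/x=2\sqrt\alpha-\alpha$. So $\eta_1\ge(1-\sqrt\alpha)^2$. ∎

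## Appendix B: Proof of Lemma 3

We regard $\lambda\in[0,\infty)^H$ as a collection containing $\lambda_k$ steps of size $k$. Its *count* is $|\lambda|=\sum\lambda_k$ and its *length* is $\|\lambda\|=\sum k\lambda_k$. Let
$$\Phi(\lambda)=\sum_k\lambda_k\log\frac{h(k)|\lambda|}{\lambda_k},$$
where terms with $\lambda_k=0$ vanish. By Gibbs' inequality,
$$\Phi(\lambda)\le\sum_k\lambda_k\log\frac{h(k)}{\rho(k)}\tag{12}$$
for every $\rho\ge0$ of mass at most 1. The infimum of the right side over positive probability vectors is $\Phi(\lambda)$.

Divide $H$ into bins $I_t=H\cap(tw,(t+1)w]$, $t\ge0$, and let $N_t$ be the count of $\lambda$ in $I_t$. Call $\lambda$ *admissible* if its length is an integer at most $d$ and $N_t$ is an integer for every $t\ge1$. In that case
$$\sum\nolimits_{t\ge1}tN_t\le d/w\le w.\tag{13}$$

**Lemma 4.** *Every admissible $\lambda$ satisfies $\log\bar u(\|\lambda\|)\ge\Phi(\lambda)-3w$.*

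*Proof.* We may assume $J=|\lambda|>0$. Let $\Gamma(y)=\int_0^y\log\lceil t\rceil\,dt$, the linear interpolation of $\log n!$. Define
$$\Psi(x)=\sum_k\big[x_k\log(Jh(k))-\Gamma(x_k)\big]-J.$$
For an integer vector $x$, counting the orderings of its steps and using $|x|!\ge J^{|x|}e^{-J}$ gives $\log u(\|x\|)\ge\Psi(x)$.

Consider the polytope of all $x$ with $\lfloor\lambda_k\rfloor\le x_k\le\lceil\lambda_k\rceil$ and with the same counts as $\lambda$ in the bins $t\ge1$. The function $\Psi$ is affine on it. The polytope is a translated product of a cube and hypersimplices, so its vertices are integral. An edge either changes one coordinate in $I_0$ by 1, or moves one step within a bin. The length therefore varies by at most $w$ along an edge.

The maximum of $\Psi$ on the slice $\|x\|=\|\lambda\|$ is attained on an edge or at a vertex of the polytope. Taking the better endpoint gives an integer $x$ with $\Psi(x)\ge\Psi(\lambda)$ and with length within $w$ of $\|\lambda\|$.

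It remains to compare $\Psi(\lambda)$ with $\Phi(\lambda)$. Since $\lceil t\rceil\le1+t$, for every $\gamma>0$ we have
$$\Gamma(y)-y\log y+y\le(1+y)\log(1+y)-y\log y\le\gamma y-\log(1-e^{-\gamma}).$$
The middle expression is the infimum of the last one over $\gamma$. Take $y=\lambda_k$ and $\gamma=k/w$, and sum over $k$:
$$\Phi(\lambda)-\Psi(\lambda)\le\frac dw-w\int_0^\infty\log(1-e^{-t})\,dt\le3w.\qquad∎$$

In the next lemma, $\mathbb E$ denotes the average over a finite list.

**Lemma 5.** *Take a finite list of nonnegative integer vectors of lengths at most $d$, with average $\bar\lambda$. They can be replaced by admissible vectors, with the same individual lengths and the same average, for which $\mathbb E\Phi(\lambda)\ge\Phi(\bar\lambda)-13w$.*

*Proof.* Every operation below preserves the individual lengths and the average.

*Step 1: spreading the short steps.* Let $\sigma$ be the length of a vector's part in $I_0$. Suppose that one vector contains a step $k>w$, and another has $\sigma'>\sigma+k$. Move that step to the second vector, and move the fraction $k/\sigma'$ of the second vector's $I_0$ part to the first. The values $\sigma$ remain integers and the sum of their squares decreases, so the process stops.

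Let $\nu_0$ be the normalized sum of all the $I_0$ parts, and let $m_0\ge1$ be its mean. Replace each $I_0$ part by $(\sigma/m_0)\nu_0$. If all these parts vanish, put $\nu_0=0$. With $\bar N_0=\mathbb EN_0$, every vector now satisfies
$$\bar N_0-N_0\le(t+1)w\quad\text{whenever }t\ge1\text{ and }N_t>0.\tag{14}$$

*Step 2: mixing within the other bins.* Fix a bin $t\ge1$ used by $\bar\lambda$, and put $K=(t+1)w$. Let $m_t$ be the mean step size of $\bar\lambda$ in $I_t$. The *excess*
$$\epsilon_t=\sum\nolimits_{k\in I_t}(k-m_t)\lambda_k$$
has average zero.

Suppose that one vector has excess above $K$ and another has excess below $-K$. Let $\mu>m_t>\mu'$ be their mean step sizes in the bin. Both of their counts in the bin exceed $K/(\mu-\mu')$. Move a proportional part of count $\mu'/(\mu-\mu')$ from the first to the second, and a proportional part of count $\mu/(\mu-\mu')$ in the other direction.

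The two parts have equal lengths, and their counts differ by exactly 1. So the counts remain integers, and each of the two excesses moves toward zero by $m_t$ without changing sign. This process also stops. At that point all excesses are at most $K$, or all are at least $-K$. Hence
$$\mathbb E|\epsilon_t|\le2(t+1)w.\tag{15}$$

Next, from each vector set aside a part $\xi_t$ that carries its whole excess. Take a suitable fraction of its steps above $m_t$ if $\epsilon_t>0$, and of its steps below $m_t$ if $\epsilon_t<0$. Then $\sum_k|k-m_t|\xi_t(k)=|\epsilon_t|$, and the remainder in the bin is zero or has mean $m_t$.

Let $\nu_t$ be the normalized sum of these remainders, or 0 if they all vanish. Replace each remainder by its count $\beta_t$ times $\nu_t$. Every vector is now admissible and has the form
$$\lambda=N_0\nu_0+\sum\nolimits_{t\ge1}(\beta_t\nu_t+\xi_t).$$
Step 2 preserves each vector's length in each bin, so (14) still holds.

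*Step 3: a common reference vector.* On each used bin $I_t$, $t\ge1$, let
$$\chi_t(k)=2^{-t-2}\exp(-2^{-t}|k-m_t|).$$
Summing two geometric series shows that its mass is at most 1. So
$$\rho=\frac{\bar N_0\nu_0+w\sum_{t\ge1}2^{-t-1}(\nu_t+\chi_t)}{\bar N_0+w}$$
also has mass at most 1. By (12),
$$\Phi(\bar\lambda)-\mathbb E\Phi(\lambda)\le\mathbb E\sum_k\lambda_k\log\frac{\lambda_k}{|\lambda|\rho(k)}.\tag{16}$$

The bin $I_0$ contributes at most $N_0\log(1+w/\bar N_0)$, whose average is at most $w$. It contributes nothing if $\bar N_0=0$.

For the other bins, put $N=\sum_{t\ge1}N_t\le w$ and $\omega=|\lambda|w/(\bar N_0+w)$. Use the log-sum inequality to compare $\beta_t\nu_t$ with $\omega2^{-t-1}\nu_t$, and $\xi_t$ with $\omega2^{-t-1}\chi_t$. Since $\beta_t\le N$ and $\xi_t(k)\le N$, the bin $I_t$ contributes at most
$$N_t\log(N/\omega)+(2t+3)N_t\log2+2^{-t}|\epsilon_t|.$$
If $N_t>0$, then $N\le w$ and (14) give
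$$\frac N\omega=\frac N{N+N_0}\cdot\frac{\bar N_0+w}w\le\frac{\bar N_0+w}{N_0+w}\le t+2.$$
Now use $\log(t+2)\le2t$ and $2t+3\le5t$, together with (13) and (15). The right side of (16) is at most
$$w+(2+5\log2)w+2w\sum\nolimits_{t\ge1}(t+1)2^{-t}\le13w.\qquad∎$$

*Proof of Lemma 3.* Let $\lambda$ range over the finitely many nonnegative integer vectors of length at most $d$. For a positive probability vector $\pi$, set
$$f(\pi,\lambda)=\sum_k\lambda_k\log\frac{h(k)}{\pi(k)}-\log\bar u(\|\lambda\|).$$
For a distribution $\mathsf P$ on these vectors, $\mathbb E_{\mathsf P}f$ is convex and continuous in $\pi$, and linear in $\mathsf P$. The set of $\pi$ is convex, and the set of $\mathsf P$ is a compact simplex. Sion's minimax theorem [14] therefore gives
$$\inf_\pi\max_\lambda f(\pi,\lambda)=\max_{\mathsf P}\big[\Phi(\mathbb E_{\mathsf P}\lambda)-\mathbb E_{\mathsf P}\log\bar u(\|\lambda\|)\big].$$
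A rational $\mathsf P$ is the uniform distribution on a finite list, so Lemmas 4 and 5 bound the bracket by $16w$. By continuity, the bound holds for every $\mathsf P$. Hence some $\pi$ has $f(\pi,\lambda)\le17w$ for all $\lambda$, which is the assertion. ∎
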